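# Kernel Logistic Regression and the Support Vector Machine Are Incomparable in Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel logistic regression (KLR) and the support vector machine (SVM) are widely expected to classify equally well once both are tuned. We show that, with the radial basis kernel, this fails in both directions at the level of convergence rates. We construct two fixed distributions. The first has standard normal inputs in dimension $d\ge4$ and bounded analytic log-odds. There KLR has excess misclassification risk at most $n^{-1+o(1)}$, while the best-tuned SVM has excess risk exactly $n^{-4/(d+4)+o(1)}$, as does distance weighted discrimination. The second distribution is one-dimensional and has atoms. There the SVM attains $n^{-1+o(1)}$, while the best-tuned KLR is slower than every power of $n$. The lower bounds hold simultaneously for all intercepts, all bandwidths $\sigma\le(\log n)^\kappa$ and all penalties $\lambda\ge\exp(-(\log n)^\kappa)$, for any fixed $\kappa\ge3$. They therefore cover every data-driven tuning rule in this range.

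**Keywords:** classification, hinge loss, import vector machine, kernel logistic regression, lower bounds, radial basis, support vector machines.

## 1 Introduction

In two-class classification we observe independent pairs $(x_1,y_1),\ldots,(x_n,y_n)$ from a distribution $P$ on $\mathbb R^d\times\{-1,1\}$, fit a function $f$, and predict class $1$ where $f\ge0$. Write $p(x)=P(Y=1\mid X=x)$. The error rate of $f$ exceeds the Bayes error by
$$\mathcal E(f)=E\big[\,|2p(X)-1|\;1\{\operatorname{sign}f(X)\ne\operatorname{sign}(2p(X)-1)\}\big].$$

Zhu & Hastie (2005) built the import vector machine (IVM) on the premise that the hinge loss of the SVM can be exchanged for the logistic loss with little effect on $\mathcal E$. They supported it with experiments and with a theorem that both losses lead to the maximum margin separator. They also suggested that other sensible losses, including that of distance weighted discrimination (DWD), would behave alike.

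In this paper we ask whether the premise holds even in a weak form: on a given distribution, with the same kernel and ideal tuning, do KLR and the SVM converge at the same polynomial rate? For the radial kernel and a very wide tuning range, we show that they need not, and that neither method dominates. Each can have an almost parametric rate on a distribution on which the other is far slower. The two distributions are constructed for this purpose, but they are explicit and do not depend on $n$.

In section (2), we define the methods and review earlier comparisons. In section (3), we give a problem on which KLR wins, and in section (4) one on which the SVM wins. Section (5) is a discussion. The proofs are in the Appendix.

## 2 Support vector machines and kernel logistic regression

Let $K(x,x')=e^{-|x-x'|^2/(2\sigma^2)}$, with reproducing kernel Hilbert space $\mathcal H_\sigma$. For a loss $\phi$, the fit is $f=b+h$, where $h$ solves
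$$\min_{h\in\mathcal H_\sigma}\ \frac1n\sum_{i=1}^n\phi\big(y_i(b+h(x_i))\big)+\frac\lambda2\|h\|^2. \tag{1}$$
We treat $b$ as a tuning parameter. This covers both $b=0$ and an intercept fitted jointly with $h$.

KLR uses $\phi(t)=\ln(1+e^{-t})$. We call a convex nonincreasing loss $\phi\ge0$ *hinge-type* if it has slope $-1$ on $(-\infty,1)$ and, for some $c_\phi>0$, its subgradients at each $t>1$ are at least $-1+c_\phi\min(t-1,1)$. The SVM loss $(1-t)_+$ is hinge-type. So is the DWD loss (Marron *et al.*, 2007), scaled to equal $2-t$ for $t\le1$ and $1/t$ for $t>1$.

### 2.1 Ideal tuning

Fix any $\kappa\ge3$, and put
$$L=(\log n)^\kappa,\qquad \Theta_n=\{(\sigma,\lambda,b):\ 0<\sigma\le L,\ \lambda\ge e^{-L},\ b\in\mathbb R\}.$$
Let $\mathcal E_n^*(\phi)$ be the infimum of $\mathcal E(f)$ over the fits with parameters in $\Theta_n$. This is the performance of an oracle who sees the sample and knows $P$. No rule that selects from $\Theta_n$, by cross-validation or otherwise, can improve on it.

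### 2.2 Earlier comparisons

Both losses give consistent classifiers (Lin, 2002; Zhang, 2004; Steinwart, 2005). Comparisons based on risk bounds tend to favor the hinge loss (Rosasco *et al.*, 2004; Bartlett *et al.*, 2006; Ben-David *et al.*, 2012). For the radial kernel, Steinwart & Scovel (2007) and Hamm & Steinwart (2021) proved rates for the SVM that are minimax optimal in certain cases, and Lin *et al.* (2017) proved rates for smooth losses. Cabannes & Vigogna (2023) asked whether the SVM is structurally inferior to methods with smooth losses, and showed that it too can converge exponentially fast. Upper bounds of this kind cannot show that one tuned method is slower than another on a given problem.

Two direct comparisons are closer to ours. Lee & Wang (2015) found constant-factor differences in efficiency between linear classifiers under normal models. Cui *et al.* (2022) derived different exponents for the SVM and ridge classification with noiseless labels and Gaussian features, by an argument they describe as not fully rigorous. We know of no published result that separates the rates of the tuned radial-kernel SVM and KLR on a fixed distribution, in either direction.

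## 3 A problem on which KLR is faster

For $d\ge4$, let $P_1$ be the distribution with $X\sim N(0,I_d)$ and log-odds
$$\ell(x)=\ln\frac{p(x)}{1-p(x)}=\sin^4x^{(2)}+\sin^4x^{(3)}-\sin^2(\sinh x^{(1)}), \tag{2}$$
where $x^{(j)}$ is the $j$th coordinate. Throughout, $o(1)$ denotes a deterministic sequence tending to zero.

**Theorem 1** *Under $P_1$, the following hold with probability tending to one.*

*(a) For each fixed hinge-type loss, $\mathcal E_n^*(\phi)=n^{-4/(d+4)+o(1)}$.*

*(b) KLR with $\sigma=\exp(-(\log n)^{2/3})$, $\lambda=1/n$ and $b=0$ has $\mathcal E(f)\le n^{-1+o(1)}$. The same bound holds when (1) is minimized over the span of a suitable set of $n^{o(1)}$ of the functions $K(\cdot,x_i)$.*

The exponent $4/(d+4)$ is the familiar one for nearest neighbor voting with two derivatives (Samworth, 2012). Here it is attained by taking $\lambda$ so large that the SVM becomes a kernel-weighted vote. No other tuning in $\Theta_n$ gives a better exponent.

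The reason is as follows. Near the origin, class $1$ occupies the cusp $|x^{(1)}|\lesssim (x^{(2)})^2+(x^{(3)})^2$. We show that a hinge-type fit erases a part of this cusp that is slightly thinner than $\sigma$, at a cost of about $\sigma^4$. Isolated observations in the tails cost about $1/(n\sigma^d)$. The oscillation in (2) serves only to exclude bandwidths that shrink very slowly or not at all.

The main difficulty is that the solution of (1) at one location depends on all the data. Lemma 6 provides an energy inequality that holds in a small window, whatever the fit does elsewhere.

## 4 A problem on which the SVM is faster

Let $P_2$ be the equal mixture of three distributions on $\mathbb R\times\{-1,1\}$.

1. *Intervals.* $X$ is standard normal conditioned on $X\ge5$ and $|\sin(\sinh X)|\ge1/2$, and $p(x)=\frac12+\frac14\operatorname{sign}\sin(\sinh x)$.

2. *Pairs.* An integer $k\ge2$ is drawn with probability proportional to $e^{-k}$. Then $Y=(-1)^k$ with probability $2/3$, and $X=1/k+Ye^{-k^2}$.

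3. *Triples.* An integer $k\ge10$ is drawn with probability proportional to $k^{-2}$, and $j$ is uniform on $\{-1,0,1\}$. Then $X=2+1/k+j2^{-k}$ and $p(X)=p_j$, where $(p_{-1},p_0,p_1)=(14/27,\,14/27,\,49/54)$.

Note that $|2p(X)-1|\ge1/27$ almost surely.

**Theorem 2** *Under $P_2$, the following hold with probability tending to one.*

*(a) For the logistic loss, $\mathcal E_n^*(\phi)\ge\exp(-2(\log n)^{2/3})$.*

*(b) The SVM with $\sigma=\exp(-(\log n)^{2/3})$, $\lambda=\exp(-(\log n)^3)$ and $b=0$ has $\mathcal E(f)\le n^{-1+o(1)}$.*

Placing $P_2$ on a coordinate axis gives the same result in every dimension.

Separating the pairs requires a small penalty. With a small penalty, there is a triple on which KLR acts like linear logistic regression, and the fitted line has the wrong sign at the left atom. The SVM needs only to be close to $1$ on all the triples.

## 5 Discussion

Lin (2002) showed that the SVM targets the sign of $2p-1$, whereas KLR targets the log-odds. Our examples show that either target can be the better one, by a polynomial factor that tuning over $\Theta_n$ cannot remove. Bayes consistency, margin maximization and a common penalty do not together determine the rate.

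For the IVM, Theorem 1 shows that a sub-model with $n^{o(1)}$ import points can be polynomially more accurate than every SVM tuned in $\Theta_n$. We prove that such import points exist, and do not claim that the greedy algorithm finds them.

Our results do not describe typical data sets. The lower bound in Theorem 1 uses a singular point of the Bayes boundary and the tails of the design, and $P_2$ has structure at arbitrarily fine scales. We leave open whether the exponent $4/(d+4)$ also governs generic nonsingular boundaries, and what happens outside $\Theta_n$, in particular in the hard-margin limit.

## Appendix

### Notation and common lemmas

Constants $c,C>0$ depend only on $d$, $\kappa$ and the loss, and $n$ is large. "With high probability" means with probability tending to one. We write $\mathrm{ngl}$ for a *negligible* quantity, one that is $O(e^{-CL})$ for every fixed $C$. We write $o^*(t)$ for a quantity that is $O(tL^{-C})$ for every fixed $C$. All estimates are uniform over the tunings and locations considered. Put
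$$\sigma_0=\exp(-(\log n)^{1/4}),\qquad T=2\sqrt{\log n},\qquad Q=[-T,T]^d.$$
Then $\sigma_0=o^*(1)$ and $\sigma_0=n^{-o(1)}$. Under both distributions $P(X\notin Q)\le Cn^{-2}$, so we assume that all $x_i\in Q$.

The optimality conditions for (1) are
$$\lambda(f-b)=K*\mu,\qquad \mu=\frac1n\sum_i\alpha_iy_i\delta_{x_i},\qquad \alpha_i\in-\partial\phi(y_if(x_i))\subset[0,1], \tag{3}$$
where $K*\mu=\int K(\cdot,x)\,d\mu(x)$. For all our losses, $y_if(x_i)<1$ implies $\alpha_i\ge1/4$.

We use two elementary facts. Let $I$ be an axis-parallel cube of side $\sigma$, and let $D=\lceil L^2\rceil$.

**(F1)** Suppose $v$ is holomorphic and bounded by $e^{CL}$ on the polydisc of radius $\sigma$ about the center of $I$. Then its Taylor polynomial of degree $D$ approximates it on $I$ with negligible error. This follows from Cauchy's estimates. It applies to $v\in\mathcal H_\sigma$ with $\|v\|\le e^{CL}$, because $|v(x+i\eta)|\le\|v\|e^{|\eta|^2/\sigma^2}$ (Steinwart *et al.*, 2006).

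**(F2)** A polynomial $q$ of degree at most $D$ satisfies $|q|\ge\frac12\sup_I|q|$ on a subset of $I$ of volume at least $cL^{-4d}\sigma^d$. This follows from Markov's inequality $|\partial_jq|\le2D^2\sigma^{-1}\sup_I|q|$.

Lemmas 3 and 4 apply to both the logistic and the hinge-type losses.

**Lemma 3** *Let $r=r_n\to0$. Let $B_+,B_-$ be boxes of volume $\asymp V$ with sides at least $r$, where $V/r^d\to\infty$. Suppose that on the $3r$-neighborhood of $B_\pm$, the input has density $\asymp1/(nr^d)$ and $c\le\pm(2p-1)\le1-c$. Then with high probability, $\mathcal E(f)\ge cV/(nr^d)$ for all tunings in $\Theta_n$ with $\sigma\le r/L$.*

**Proof** Call $x_i$ isolated if no other input lies within $3r$ of it. Suppose $x_i$ is isolated, $y_i=1$ and $b\ge0$. For $|x-x_i|\le r$ and $j\neq i$ we have $K(x,x_j)\le e^{-L^2}K(x,x_i)$. Hence
$$f(x)=b+\lambda^{-1}K(x,x_i)\big(\alpha_i/n+e(x)\big),\qquad |e(x)|\le e^{-L^2}.$$
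If $\alpha_i/n>e^{-L^2}$, then $f>0$ on this ball. Otherwise $f(x_i)\ge1$ and $f-b$ is negligible on the ball, so again $f>0$. The symmetric statement holds when $y_i=-1$ and $b\le0$.

Let $N_\pm$ count the isolated points in $B_\pm$ with label $\mp1$. Then $EN_\pm\asymp V/r^d$. Replacing one observation changes $N_\pm$ by at most a constant, by a packing argument. It changes nothing unless the old or new input is within $3r$ of $B_\pm$. The Efron–Stein inequality gives $\operatorname{Var}N_\pm\le CV/r^d$, so with high probability both counts exceed $cV/r^d$. Whatever the sign of $b$, that many disjoint balls are misclassified, and each contributes at least $c/n$ to $\mathcal E(f)$. □

**Lemma 4** *Under $P_1$ or $P_2$, with high probability, $\mathcal E(f)\ge\exp(-(\log n)^{2/3})$ for all tunings in $\Theta_n$ with $\sigma\ge\sigma_0$.*

**Proof** Let $B=\{|x|\le L^3\}$. We first find a polynomial $q$ of degree at most $\exp(3(\log n)^{1/4})$ such that $fq>0$ on $B$, outside a set of volume at most $1/L$. If $\lambda|b|>1$, take $q=b$. So assume $\lambda|b|\le1$.

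There are fixed $\xi$ and $c_1\in(0,1)$ such that $|n^{-1}\sum_j y_je^{i\xi\cdot x_j}|\ge c_1$ with high probability. We claim that on this event
$$\sup_B|\lambda f|\ge e^{-L^3}. \tag{4}$$
Suppose not. Then $f$ is negligible at the data, so the $\alpha_i$ are all $1$, or all $1/2+\mathrm{ngl}$. Taking the Fourier transform gives
$$\int|K*\mu|\ge c\sigma^de^{-\sigma^2|\xi|^2/2}\ge e^{-CL^2}.$$
But $|K*\mu(x)|\le e^{-|x|^2/(8L^2)}$ for $|x|\ge L^3$. Evaluating (3) on the boundary of $B$ gives $\lambda|b|\le2e^{-L^3}$, and so $|K*\mu|\le3e^{-L^3}$ on $B$. Thus $\int|K*\mu|\le e^{-L^3/2}$, a contradiction.

Put $\Lambda=L^{3d+2}$ and $N=\lceil\Lambda^2L^6/\sigma_0^2\rceil$. Let $q$ be the Taylor polynomial of $\lambda f$ at $0$ of degree $N$. We have $|\lambda f(z)|\le2e^{|z|^2/(2\sigma^2)}$ on $\mathbb C^d$. Cauchy's estimate for $t\mapsto\lambda f(tx)$ on $|t|=\Lambda$ gives
$$\sup_B|\lambda f-q|\le\delta:=4(\sqrt e/\Lambda)^N.$$
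The inequality of Brudnyi & Ganzburg (1973) states that $\sup_B|q|\le(4d|B|/|E|)^N\sup_E|q|$ for every $E\subset B$ of positive volume $|E|$. If $E=\{x\in B:|q|\le\delta\}$ had volume above $1/L$, we would get $\sup_B|q|\le4(C/L)^N$, contradicting (4). So $q$ is as required.

Now let $t=(\log n)^{1/3}$, and consider segments on which $x^{(1)}$ runs over $[t,t+1]$. Under $P_1$, hold the other coordinates in a fixed cube where $\sin^4x^{(2)}+\sin^4x^{(3)}\in[0.4,0.6]$. Under either distribution, each segment contains at least $ce^t$ intervals of length at least $ce^{-t}$ with alternating Bayes signs. On them $|2p-1|\ge c$ and the density is at least $ce^{-(t+1)^2/2}$.

On almost every segment $q$ has at most $N=o(e^t)$ zeros, so it has the wrong sign on a fixed fraction of these intervals. Hence $\mathcal E(f)\ge c(c-1/L)e^{-(t+1)^2/2}$. □

The next lemma is a standard covering argument.

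**Lemma 5** *Let $\sigma=\exp(-(\log n)^{2/3})$, $\lambda\ge e^{-L}$ and $b=0$. Consider either*

- *$P_1$, the logistic loss, $f^*=\ell$ and $H=\log n$; or*
- *$P_2$, the hinge loss, $f^*=\operatorname{sign}(2p-1)$ and $H=1$.*

*Let $\bar v$ denote $v$ clipped to $[-H,H]$, and let $Z_v=\phi(Y\bar v(X))-\phi(Yf^*(X))$. Suppose some nonrandom $h\in\mathcal H_\sigma$ satisfies*
$$E\big[|\phi(Yh(X))-\phi(Yf^*(X))|1_Q(X)\big]+\lambda\|h\|^2\le n^{-1+o(1)}.$$
*Then with high probability, $EZ_f\le n^{-1+o(1)}$ for every $f\in\mathcal H_\sigma$ that minimizes (1) to within $1/n$.*

**Proof** In the logistic case, $|\ell|\le2$ gives
$$E[Z_v\mid X]\ge c\min(|\bar v-\ell|^2,|\bar v-\ell|). \tag{5}$$
In the hinge case, $E[Z_v\mid X]=|2p-1|\,|\bar v-f^*|$. Both losses are $1$-Lipschitz. So in both cases $|Z_v|\le C\log n$ and $EZ_v^2\le C\log n\,EZ_v$.

Every $f$ in question has $\|f\|\le e^L$. By (F1), it is negligibly close on $Q$ to a member of a fixed space of piecewise polynomials of dimension $n^{o(1)}$. These functions therefore have a $1/n$-net, in the supremum norm on $Q$, of cardinality $\exp(n^{o(1)})$. Bernstein's inequality and a union bound over the net give
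$$EZ_f\le2E_nZ_f+n^{-1+o(1)}$$
for all such $f$, where $E_n$ is the sample average.

Clipping increases the loss by at most $1/n$. Comparing $f$ with $h$ in (1) and applying Markov's inequality gives $E_nZ_f\le n^{-1+o(1)}$. □

### Proof of Theorem 1

Let $\rho$ be the $N(0,I_d)$ density and $G$ the $N(0,\sigma^2I_d)$ density. Put
$$g=\rho\,(2p-1)=\rho\tanh(\ell/2),\qquad A=\frac{\lambda}{(2\pi\sigma^2)^{d/2}},\qquad \sigma_1=\frac{n^{-1/(d+4)}}{\sigma_0}.$$
Then (3) reads $Af=Ab+G*\mu$. Let $P^\pm=P(X\in\cdot\,,Y=\pm1)$, let $P_n^\pm$ be the empirical versions, and let $\mu_1=P_n^+-P_n^-$.

In Lemmas 6–8 we assume $\sigma_1\le\sigma\le\sigma_0$, so that $A\ge e^{-L}$. For a center $a$, define the window
$$W(x)=e^{-|x-a|^2/R^2},\qquad R=\sigma L^2.$$
Outside the ball $B(a,\sigma L^3)$, both $W$ and its integral are negligible.

**Lemma 6** *Let $m$ be a finitely supported signed measure of total variation at most $1$. Let $|\beta|\le1$ and $v=\beta+G*m$. Then*
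$$\int Wv\,dm+\beta\int Wv\,dx\ge-\mathrm{ngl}.$$

**Proof** We use the complex form of the Gaussian inner product (see Steinwart *et al.*, 2006). Extend all functions holomorphically, and write $z=x+i\eta$ with $\eta\sim N(0,\sigma^2I/4)$. The function $u=Wv$ is a finite combination of Gaussians. By Plancherel's theorem,
$$\int u(z)\overline{G(z-t)}\,dx=(2\pi)^{-d}\int\hat u(\xi)\,e^{i\xi\cdot t}e^{-2\xi\cdot\eta-\sigma^2|\xi|^2/2}\,d\xi .$$
Since $Ee^{-2\xi\cdot\eta}=e^{\sigma^2|\xi|^2/2}$, the expectation of the right side is $u(t)$. Also $\int u(z)\,dx=\int u(x)\,dx$. Therefore
$$\int Wv\,dm+\beta\int Wv\,dx=E\int\operatorname{Re}W(z)\,|v(z)|^2\,dx .$$
Now
$$\operatorname{Re}W(z)=W(x)\,e^{|\eta|^2/R^2}\cos\big(2(x-a)\cdot\eta/R^2\big),$$
which is nonnegative when $|x-a|\le\sigma L^3$ and $|\eta|\le\sigma L/2$. On the rest of the domain, use $|v(z)|^2\le4\sigma^{-2d}e^{|\eta|^2/\sigma^2}$. The density of $\eta$ is proportional to $e^{-2|\eta|^2/\sigma^2}$, so this part contributes at most $C\sigma^{-2d}e^{-cL^2}$ in absolute value. □

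Call an entire function $v$, real on $\mathbb R^d$, *localized* if for some center $a$ we have $|v(x+i\eta)|\le e^{3L}W(x)$ whenever $|\eta|\le d\sigma$. Both $W$ and $G(\cdot-a)$ are localized. Write $v_+$ and $v_-$ for the positive and negative parts of $v$.

**Lemma 7** *Every localized $v$ satisfies*
$$\sup_{\mathbb R^d}|v|\le CL^{4d}\sigma^{-d}\!\int|v|+\mathrm{ngl},\qquad \int(x^{(1)})^2|v|\ge c\sigma^2L^{-8d}\!\int|v|-\mathrm{ngl}. \tag{6}$$
*With high probability, for all $\sigma\in[\sigma_1,\sigma_0]$, all localized $v$ and all $w\in\{v,v_+,v_-\}$,*
$$\Big|\int w\,d(P_n^\pm-P^\pm)\Big|\le o^*(\sigma^2)\int|v|+\mathrm{ngl}. \tag{7}$$

**Proof** Cover $B(a,\sigma L^3)$ by $O(L^{3d})$ disjoint cubes $I$ of side $\sigma$. The remainder of the space contributes negligibly. On each cube, replace $v$ by a polynomial $q$ using (F1). By (F2),
$$\sup_I|q|\le CL^{4d}\sigma^{-d}\int_I|q|. \tag{8}$$
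In particular, the slab $|x^{(1)}|\le c\sigma L^{-4d}$ carries at most half of $\int_I|q|$. This proves (6).

The sets $I\cap\{q>t\}$, over all axis-parallel cubes, levels and polynomials of degree at most $D$, have VC dimension $J\le CD^d$. The relative Vapnik–Chervonenkis inequality (Boucheron *et al.*, 2005, Theorem 5.1) gives, with high probability and for all such sets $S$,
$$|P_n^\pm(S)-P^\pm(S)|\le C\sqrt{P^\pm(S)J\log n/n}+CJ\log n/n .$$
Here $P^\pm(S)\le\sigma^d$ and $n\sigma^{d+4}\ge\sigma_0^{-(d+4)}$, so the right side is $o^*(\sigma^{d+2})$. Integrating over the levels of $q$ and of $-q$, and then using (8), gives (7). □

Let $s=\sigma\sigma_0$. Let $\Omega(u)$ be the box defined by
$$|x^{(1)}|\le s/2,\qquad x^{(2)},x^{(3)}\in[\sqrt s,2\sqrt s],\qquad x^{(d)}\in[u,u+1/L],$$
with any remaining coordinates in $[0,1]$. It has volume $s^2/L$, and $\ell\ge s^2$ on it.

**Lemma 8** *Suppose (7) holds, the loss is hinge-type, and $A|b|\le\sigma^3$. Then there is $u\ge0$ with $\omega:=e^{-u^2/2}\ge L^{-8d-8}$ such that $f<0$ throughout $\Omega(u)$.*

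**Proof** For any $u$ in this range, let $a\in\Omega(u)$ be the center of $W$. On $B(a,2\sigma L^3)$ we have $\rho\asymp\omega$ and
$$\sin^4x^{(2)}+\sin^4x^{(3)}\le C(s^2+\sigma^4L^{12})=o^*(\sigma^2).$$
Hence, on that ball,
$$-C\omega(x^{(1)})^2\le g(x)\le-c\omega(x^{(1)})^2+o^*(\sigma^2). \tag{9}$$

*Case 1: $A\ge\sigma^2L^{-8d-1}$.* Take $\omega=L^{-8d-8}$, and define the kernel vote $f_1$ by $Af_1=Ab+G*\mu_1$. By (7), $Af_1=G*g+o^*(\sigma^2)$. So (9) gives
$$Af_1(a)\le-c\omega\sigma^2,\qquad |f_1|\le C\omega\sigma^2L^6/A\le\tfrac12\ \text{ on }B(a,\sigma L^3).$$
Apply Lemma 6 with $\beta=0$ and $m=\mu-\mu_1$, so that $v=A(f-f_1)$. We obtain
$$\frac1n\sum_iW(x_i)(1-\alpha_i)\,y_iv(x_i)\le\mathrm{ngl}.$$
Since $|v|\le\sigma^{-d}$, the terms outside $B(a,\sigma L^3)$ are negligible. Inside the ball, $\alpha_i<1$ implies $y_if(x_i)\ge1$, and so $y_iv(x_i)\ge A/2$. It follows that $n^{-1}\sum_iW(x_i)(1-\alpha_i)$ is negligible. As $G(a-x_i)\le\sigma^{-d}W(x_i)$, so is $v(a)$. Thus $Af(a)=Af_1(a)+v(a)<0$.

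*Case 2: $A<\sigma^2L^{-8d-1}$.* Take $u=0$, $F=f+1$ and $\theta=\sigma^{3/2}$. Since $|b|\le e^L$, the function $WF$ is localized. Apply Lemma 6 with $m=\mu$ and $\beta=A(1+b)$, so that $v=AF$, and divide by $A$:
$$\int WF\,d\mu+\beta\int WF\,dx\ge-\mathrm{ngl},\qquad|\beta|\le2\sigma^2L^{-8d-1}. \tag{10}$$

Every observation satisfies
$$\alpha_iy_iF(x_i)\le y_iF(x_i)-c_\phi\theta\,1\{y_i=-1\}\big(F_-(x_i)-\theta\big). \tag{11}$$
Indeed, if $y_i=1$, then either $F(x_i)\ge0$ or $\alpha_i=1$. If $y_i=-1$ and $F(x_i)\ge0$, then $\alpha_iF(x_i)=F(x_i)$. If $y_i=-1$ and $t=F_-(x_i)>0$, then $\alpha_i\le1-c_\phi\min(t,1)$, and $t\min(t,1)\ge\theta(t-\theta)$.

Insert (11) into (10), and use (7) for $WF$ and $W$. The density of $P^-$ is at least $c$ on the ball, so
$$-\mathrm{ngl}\le\int W(Fg-c\theta F_-)+3\sigma^2L^{-8d-1}\int W|F|+C\theta^2R^d .$$
On the ball, $(x^{(1)})^2\le C\sigma^2L^6=o(\theta)$. Together with (9), this gives
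$$Fg-c\theta F_-\le\big(-c'(x^{(1)})^2+o^*(\sigma^2)\big)|F|$$
there. Therefore
$$c'\int(x^{(1)})^2W|F|\le4\sigma^2L^{-8d-1}\int W|F|+C\sigma^3R^d .$$
The second inequality in (6) now yields $\int W|F|\le C\sigma^{d+1}L^{10d}$. The first yields $|F(a)|\le C\sigma L^{14d}=o(1)$. Thus $f(a)=-1+o(1)$. □

**Lower bound in (a).** Since $\ell$ does not involve $x^{(d)}$, we can fix cubes $C_\pm\subset\mathbb R^{d-1}$ with $\pm\ell\ge c$ on a neighborhood of $C_\pm$. Put $B_\pm(u)=C_\pm\times[u,u+1/L]$. Four cases cover $\Theta_n$.

(i) *$\sigma\ge\sigma_0$.* Apply Lemma 4.

(ii) *$\sigma\le\sigma_1$.* Apply Lemma 3 to $B_\pm(u)$, with $r=\sigma_1L$ and $e^{-u^2/2}=1/(nr^d)$. This gives $\mathcal E(f)\ge c/(Lnr^d)=n^{-4/(d+4)-o(1)}$.

(iii) *$\sigma_1\le\sigma\le\sigma_0$ and $A|b|>\sigma^3$.* Choose $u$ with $e^{-u^2/2}=\sigma^3/L$. With high probability, the empirical and true probabilities of all intervals for $X^{(d)}$ differ by at most $n^{-0.4}$, which is less than $\sigma^3/L^2$. Then
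$$\int_{B_\pm(u)}|G*\mu|\le\frac1n\#\{i:|x_i^{(d)}-u|\le2/L\}+\mathrm{ngl}\le C\sigma^3/L^2 .$$
So $f$ has the sign of $b$ on both boxes, outside a set of volume $C/L^2$. Each box has volume $\asymp1/L$, and hence $\mathcal E(f)\ge c\sigma^3/L^2\ge n^{-4/(d+4)}$.

(iv) *$\sigma_1\le\sigma\le\sigma_0$ and $A|b|\le\sigma^3$.* Lemma 8 gives $\mathcal E(f)\ge c\omega s^4/L\ge n^{-4/(d+4)-o(1)}$.

For the upper bounds we follow the plug-in approach of Audibert & Tsybakov (2007), which combines a pointwise error bound with a margin estimate.

**Lemma 9** *Uniformly for $\varepsilon\ge1/n$, we have $\int_Q|\ell|\,\rho\,1\{|\ell|\le\varepsilon/\sqrt\rho\}\le n^{o(1)}\varepsilon^2$.*

**Proof** The image of Lebesgue measure on $[-T,T]$ under $\sin^4$ has density at most $CTt^{-3/4}(1-t)^{-1/2}$ on $(0,1)$. Its image under $\sin^2\circ\sinh$ has density at most $Ce^T(t(1-t))^{-1/2}$. These densities have finite $q$-norms for $q<4/3$ and $q<2$, respectively.

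By Young's convolution inequality, the image of Lebesgue measure on $Q$ under $\ell$ has a density with $r$-norm at most $C_rT^de^T$, for every finite $r$. Hölder's inequality then gives $|\{x\in Q:|\ell|\le t\}|\le n^{o(1)}t$ for $t\ge1/n$.

Split $Q$ into $O(\log n)$ sets on which $2^{-j}\le\rho<2^{1-j}$. Taking $t=\varepsilon2^{j/2}$, each set contributes at most $2^{1-j}n^{o(1)}t^2=n^{o(1)}\varepsilon^2$. □

**Upper bound in (a).** Take $\lambda=2$, $b=0$ and $\sigma=n^{-1/(d+4)}$. By (3), $|f|\le1/2$. So all $\alpha_i=1$, and $f$ is a positive multiple of $G*\mu_1$.

Fix $x\in Q$ with $\rho(x)\ge\sigma^4$. Within distance $\sigma L$ of $x$, the second derivatives of $g$ are at most $n^{o(1)}\rho(x)$. Hence $|G*g-g|(x)\le n^{o(1)}\sigma^2\rho(x)$. The summands $y_iG(x-x_i)$ are bounded by $\sigma^{-d}$ and have variance at most $C\sigma^{-d}\rho(x)$. By Bernstein's inequality, with probability at least $1-1/n$,
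$$|G*\mu_1-g|(x)\le n^{o(1)}\sigma^2\sqrt{\rho(x)}.$$
In that case $x$ can be misclassified only if $|\ell(x)|\le n^{o(1)}\sigma^2/\sqrt{\rho(x)}$. This last inequality holds automatically when $\rho(x)<\sigma^4$. Lemma 9 gives $E\,\mathcal E(f)\le n^{o(1)}\sigma^4$, and Markov's inequality completes the proof of (a).

**Proof of (b).** Let $\chi$ be a Gevrey cutoff that equals $1$ on $[-T-1,T+1]^d$, vanishes outside $[-T-2,T+2]^d$, and satisfies $|\partial_j^k\chi|\le C^{k+1}k!^2$. The function $\ell$ is bounded on a complex $ce^{-T}$-neighborhood of the larger cube. So $|\partial_j^k(\chi\ell)|\le C(Ce^T)^kk!^2$, and
$$|\widehat{\chi\ell}(\xi)|\le CT^d\exp\big(-c\sqrt{|\xi|e^{-T}}\big).$$
Define $h$ by restricting this Fourier transform to $|\xi|\le1/\sigma$. Then $\sup|h-\chi\ell|\le1/n$ and
$$\|h\|^2=C\sigma^{-d}\int|\hat h|^2e^{\sigma^2|\xi|^2/2}\le n^{o(1)}.$$
Lemma 5 and (5) give $\int\min(|f-\ell|^2,1)\,\rho\le n^{-1+o(1)}$.

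On a cube of side $\sigma$ meeting $Q$, the density $\rho$ varies by a bounded factor. By (F1) applied to $f-h$, the function $f-\ell$ is within $2/n$ of a polynomial of degree $D$ on that cube. Since $L^{4d}\sigma^{-d}=n^{o(1)}$, (F2) gives
$$\min(|f-\ell|(x),1)\le n^{-1/2+o(1)}/\sqrt{\rho(x)},\qquad x\in Q.$$
At a misclassified point, $|\ell|\le\min(|f-\ell|,2)$. Lemma 9 now gives $\mathcal E(f)\le n^{-1+o(1)}$. This holds for every $f$ that minimizes (1) to within $1/n$.

It remains to choose the import points. The Taylor approximation in (F1) is linear. By duality, each $K(\cdot,x_i)$ is negligibly close in norm to a vector $k_i$ in a fixed subspace of $\mathcal H_\sigma$ of dimension $n^{o(1)}$. Among the $k_i$, choose a basis $\{k_j:j\in\mathcal S\}$ of their span with maximal volume. By Cramer's rule, every $k_i$ is a combination of this basis with coefficients in $[-1,1]$.

So every $K(\cdot,x_i)$ is negligibly close to the span of $\{K(\cdot,x_j):j\in\mathcal S\}$. Projecting the KLR fit onto this span changes its fitted values negligibly and does not increase its norm. The best sub-model on $\mathcal S$ therefore minimizes (1) to within $1/n$. □

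### Proof of Theorem 2

**Proof of (a).** Fix two closed intervals $B_\pm$ in the interior of the support of the first component, with opposite Bayes signs. Lemma 3 with $r=1/n$ handles $\sigma\le1/(nL)$, and Lemma 4 handles $\sigma\ge\sigma_0$. So assume $1/(nL)\le\sigma\le\sigma_0$.

We have $\int|K*\mu|\le3\sigma$. If $\lambda|b|>L\sigma_0$, then $f$ has the sign of $b$ outside a set of length $3/L$, and $\mathcal E(f)\ge c$. So assume also that $\lambda|b|\le L\sigma_0$.

Consider the pairs with $k\le(\log n)^{2/3}+2$ and the triples with $k\le L$. With high probability, the empirical frequencies of all their labeled atoms are $1+o(1)$ times the true ones. Each of these clusters is at distance at least $cL^{-2}\ge\sigma L$ from the rest of the support. Observations outside a cluster thus contribute negligibly to (3) on it.

*Case 1: $\lambda\ge\sigma_0$.* Choose $k\in[(\log n)^{2/3},(\log n)^{2/3}+2]$ with $(-1)^kb\ge0$. Let $m\asymp e^{-k}$ be the mass of pair $k$, and suppose both of its atoms are classified correctly.

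Then $f$ has a zero in the interval they span. Since $\lambda f$ is $\sigma^{-1}$-Lipschitz, $|\lambda f|\le2e^{-k^2}/\sigma\le1/n$ at both atoms. Hence $f=o(1)$ and $\alpha_i=1/2+o(1)$ there. By (3), at either atom,
$$(-1)^k\lambda f\ge\tfrac12\big(\tfrac23-\tfrac13+o(1)\big)m>1/n,$$
a contradiction. So $\mathcal E(f)\ge m/3\ge\exp(-2(\log n)^{2/3})$.

*Case 2: $\lambda<\sigma_0$.* We use a local form of the fact that a very wide radial kernel behaves like a linear one (Keerthi & Lin, 2003). Put $M=\sigma_0^{-1/4}$, and choose $k$ so that $\tau=2^{-k}/\sigma$ satisfies $M\le\tau^2/\lambda<4M$. Then $10\le k\le L$ and $\tau^2\le4\sigma_0^{3/4}$. Each atom of triple $k$ has mass $m\ge cL^{-2}$.

Let $w_j$ be the value of $f$ at atom $j$, and let $r_j$ be the $\mu$-mass of that atom. With $\psi(t)=1/(1+e^{-t})$,
$$r_j=m\big(p_j-\psi(w_j)+o(1)\big).$$
Put $S_0=\sum r_j$, $S_1=\sum jr_j$ and $S_2=\sum j^2r_j$. Expanding the kernel in (3), and noting that $\tau^4\ge e^{-2L}$ absorbs the negligible terms, we get
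$$\lambda w_j=\lambda b+S_0-\tfrac12\tau^2\big(j^2S_0-2jS_1+S_2\big)+O(\tau^4). \tag{12}$$
In particular, the $w_j$ differ from one another by $O(M)$.

Suppose all three atoms are classified correctly, so that all $w_j\ge0$. Then (12) gives $S_0\ge-C\sigma_0^{3/4}$. If all $w_j$ exceeded $3$, we would have $S_0\le-cm$, because $\psi(3)>49/54$. This is impossible, so $w_0=O(M)$. Now (12) gives $|S_0|\le C\sigma_0^{3/4}=o(m)$.

Consequently $\sum_j\psi(w_j)=35/18+o(1)$. Each term is at least $1/2$, so each is at most $17/18+o(1)$, and the $w_j$ are bounded. Taking first and second differences in (12),
$$S_1=O(1/M+\tau^2)=o(m),\qquad w_1-2w_0+w_{-1}=O(M\sigma_0^{3/4})=o(1).$$

If this happened for arbitrarily large $n$, a limit point $(w_{-1},w_0,w_1)$ would be a nonnegative arithmetic progression with
$$\sum_j(p_j-\psi(w_j))=0,\qquad\sum_jj\,(p_j-\psi(w_j))=0 .$$
These are the score equations of linear logistic regression, and strict concavity makes their solution unique. Direct substitution shows that the solution is $(e^{w_{-1}},e^{w_0},e^{w_1})=(4/5,\,2,\,5)$, which has $w_{-1}<0$. So for large $n$ some atom is misclassified, and $\mathcal E(f)\ge m/27\ge cL^{-2}$. This proves (a).

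**Proof of (b).** Let $\Gamma=\exp(2\log^2n)$. Define a step function $\zeta$, zero except on the following disjoint intervals:

- $\zeta(x)=\operatorname{sign}\sin(\sinh x)$ on $[4,T+1]$;
- $\zeta(x)=1$ on $[3/2,3]$;
- $\zeta(x)=\Gamma\operatorname{sign}(x-1/k)$ on $|x-1/k|\le1/(4k^2)$, for $2\le k\le\log n$.

Let $h=G*\zeta$, with $G$ the $N(0,\sigma^2)$ density. Then $\|h\|\le\sigma^{-1}\int|\zeta|$, so $\lambda\|h\|^2\le1/n$.

The triples, and the support points of the first component in $Q$, are at distance at least $ce^{-T}\ge\sigma L$ from every jump of $\zeta$. On them $h=\operatorname{sign}(2p-1)+\mathrm{ngl}$. At an atom of a pair with $k\le\log n$,
$$yh(x)=\Gamma\int_{|t|\le e^{-k^2}}G(t)\,dt+\mathrm{ngl}\ge1,$$
so the hinge loss is zero. The remaining pairs have total mass $O(1/n)$, and $h$ is negligible on them.

Thus $h$ satisfies the hypothesis of Lemma 5. For the hinge loss $\mathcal E(f)\le EZ_f$, and so $\mathcal E(f)\le n^{-1+o(1)}$. □
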